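# A cube-root barrier for the Fischer–Burmeister sampling and penalty method for stochastic programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case accuracy of the sampling and penalty method of Lin, Xu and Fukushima for stochastic mathematical programs with equilibrium constraints. We construct a problem with a strongly convex quadratic objective and affine constraints on which $k$ Monte Carlo samples leave an error of order at least $k^{-1/3}$, however the parameters are chosen. We prove a matching upper bound, without any constraint qualification, for bounded problems with affine constraints, square integrable coefficients and a quadratic objective. Both bounds extend to a family of complementarity functions generated by norms. No smooth merit function that is homogeneous of degree two and has no spurious stationary points on monotone problems attains the rate $k^{-1/2}$. Finally, we show that the B-stationarity theorem of Lin, Xu and Fukushima is false as stated, and that for square integrable data and bounded Hessians the critical growth of the penalty parameter is $(k/\log\log k)^{3/4}$.

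**Keywords** Stochastic mathematical program with equilibrium constraints · Monte Carlo/quasi-Monte Carlo methods · Penalization · Lower bound

**Mathematics Subject Classification** 90C15 · 90C31 · 90C33

## 1 Introduction

This paper studies how accurately sampling and penalty methods can solve the stochastic mathematical program with equilibrium constraints (SMPEC)

$$
\begin{aligned}
\min\ \ & \bar f(z):=\mathbb E[f(z,\omega)]\\
\text{s.t.}\ \ & g(z)\le 0,\quad h(z)=0,\\
&0\le y\perp H(z):=\mathbb E[F(z,\omega)]\ge 0,
\end{aligned}\tag{1.1}
$$

where $z=(x,y)\in\Re^{n+m}$. The deterministic functions $g,h$ are twice continuously differentiable, and $F(\cdot,\omega)$ is affine.

The model is due to Birbil et al. (2006). Lin et al. (2008) replaced the expectations by averages over $k$ samples and penalized the squared, smoothed Fischer–Burmeister function with a weight $\rho_k$. They proved that accumulation points of global minimizers are optimal, with no constraint qualification, but gave no rate. Meng and Xu (2006) and Liu et al. (2011) obtained exponential bounds on deviation probabilities for other sampling schemes under additional conditions. Lew et al. (2022) treated expectation equality constraints by relaxing them. For linear programs with estimated coefficients, Voronin (2025) recovered the optimal value at the rate $k^{-1/2}$ by a penalty method that needs no constraint qualification. For deterministic MPECs, smoothing is known to displace solutions by fractional powers of the smoothing parameter (Ralph and Wright 2004; Bouza and Still 2007). To our knowledge, the sharp rate for the solutions of the penalized sample problems has not been determined.

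We obtain three results.

1. **The exact rate.** Suppose that the constraints are affine, $\{g\le0,\ h=0\}$ is bounded, and $\bar f$ is quadratic or has quadratic growth at its solutions. Let $\delta$ be the sampling error, let $\rho\ge1$, and let the smoothing parameter be $O(1/\rho)$. Then global minimizers of the Fischer–Burmeister penalty problem lie within a constant multiple of
$$\rho^{-2/3}+\rho^{1/3}\delta+\rho\delta^2$$
of the solution set. While this quantity is small, one fixed problem attains it at every stationary point. Its minimum over $\rho$ has order $\delta^{2/3}$, which is $k^{-1/3}$ for Monte Carlo sampling. We prove the corresponding formula for every complementarity function generated by a smooth absolute symmetric norm (Sects. 4 and 5).

2. **An obstruction for other merit functions.** The Fischer–Burmeister merit function is valued because its stationary points solve monotone complementarity problems. For continuously differentiable merit functions that are positively homogeneous of degree two, this property rules out the rate $k^{-1/2}$ (Sect. 6).

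3. **The threshold for B-stationarity.** Theorem 4.3 of Lin et al. (2008), stated there without proof, asserts B-stationarity of limits under a nondegeneracy condition on $y$ and $H$. We prove this conclusion when $\rho_k=o((k/\log\log k)^{3/4})$, the data are square integrable and the sampled Hessians are bounded. We give a counterexample whenever $\rho_k$ is at least of that order. The counterexample covers the schedule $\rho_k=k^{3/4}$ of their experiments (Sect. 7).

We write $G(z):=y$ and $\mathcal X:=\{z:g(z)\le0,\ h(z)=0\}$. The feasible set and the solution set of (1.1) are $\mathcal F$ and $\mathcal S$. The norm $\|\cdot\|$ is Euclidean, and $\nabla$ denotes the transposed Jacobian. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

## 2 Preliminaries

Let $z^*\in\mathcal F$. An index $i$ is *biactive* if $G_i(z^*)=H_i(z^*)=0$.

**Definition 2.1** The *MPEC-LICQ* holds at $z^*$ if the gradients of those components of $g,h,G,H$ that vanish at $z^*$ are linearly independent.

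**Definition 2.2** (Scheel and Scholtes 2000, in the terminology of Lin et al. 2008) The point $z^*$ is *B-stationary* if
$$\nabla\bar f(z^*)+\nabla g(z^*)\alpha+\nabla h(z^*)\beta-\nabla G\,\gamma-\nabla H\,\gamma'=0$$
for multipliers with $0\le\alpha\perp g(z^*)$, with $\gamma_iG_i(z^*)=\gamma_i'H_i(z^*)=0$ for all $i$, and with $\gamma_i,\gamma_i'\ge0$ for all biactive $i$.

**Definition 2.3** A sequence $z^k\to z^*$ is *asymptotically weakly nondegenerate* if $|G_i(z^k)|\asymp|H_i(z^k)|$ for every biactive $i$.

This is the condition described after Theorem 4.3 of Lin et al. (2008). As specified there, $H$ is the true expectation.

We also use the error bound of Hoffman (1952): if $P=\{z:Az\le b\}$ is nonempty, there is a constant $C$ with $\operatorname{dist}(z,P)\le C\|(Az-b)_+\|$ for all $z$.

## 3 A family of sampling and penalty methods

Call a norm $\nu$ on $\Re^2$ *admissible* if it is continuously differentiable off the origin and satisfies $\nu(a,b)=\nu(|a|,|b|)=\nu(b,a)$ and $\nu(1,0)=1$. Define
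$$\phi_\epsilon(a,b):=a+b-\nu\big(\nu(a,b),\epsilon\big).$$
The Euclidean norm gives the smoothed Fischer–Burmeister function. The $\ell_p$ norms, $1<p<\infty$, give smoothed versions of the functions studied by Chen and Pan (2008).

Given $\rho,\epsilon>0$, a continuously differentiable approximation $\hat f$ of $\bar f$ and an affine approximation $\hat H$ of $H$, the method solves
$$\min_{z\in\mathcal X}\ \theta(z):=\hat f(z)+\rho\sum_{i=1}^m\phi_\epsilon\big(y_i,\hat H_i(z)\big)^2. \tag{3.1}$$
In a sampling method, $\hat f$ and $\hat H$ are the averages $f_k$ and $H_k$ over $\omega_1,\dots,\omega_k$. A *stationary point* of (3.1) is a KKT point. When $g,h$ are affine, this means $\nabla\theta(z)^T(z'-z)\ge0$ for all $z'\in\mathcal X$.

The accuracy of (3.1) depends on how fast the unit sphere of $\nu$ bends near the axes. We measure this by
$$w(u):=1-\partial_2\nu(\min\{u,1\},1),\qquad u\ge0 .$$

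**Lemma 3.1** *The function $w$ is continuous and nondecreasing, with $w(0)=0$ and $0<w(1)<1$. Let $\epsilon>0$, $\sigma:=\max\{|a|,\epsilon\}$ and $c_\nu:=2-\nu(1,1)\in(0,1]$. The following statements hold, as do their counterparts with $a$ and $b$ exchanged.*

*(i) $\phi_0-\epsilon\le\phi_\epsilon\le\phi_0\le\min\{a,b\}$, and $c_\nu|\min\{a,b\}|\le|\phi_0|\le4|\min\{a,b\}|$.*

*(ii) $0\le\partial_b\phi_\epsilon\le2$, and $\partial_b\phi_\epsilon\ge1$ if $b\le0$. Moreover, $|a\,\partial_a\phi_\epsilon+b\,\partial_b\phi_\epsilon-\phi_\epsilon|\le\epsilon$.*

*(iii) If $b>0$, then $|\phi_\epsilon|\le3\sigma$ and $\partial_b\phi_\epsilon\ge w(\sigma/(2b))$. If $b\ge\sigma$, then $\partial_b\phi_\epsilon\le2w(\sigma/b)$.*

*(iv) As $b/\sigma\to+\infty$, we have $\nabla\phi_\epsilon\to(1,0)$ and $\phi_\epsilon=a+o(\sigma)$.*

*Proof* An admissible norm lies between the $\ell_\infty$ and $\ell_1$ norms and is nondecreasing in $|a|$ and $|b|$. Its partial derivatives lie in $[-1,1]$, and $\nabla\nu(0,1)=(0,1)$. If $\nu(1,1)=2$, convexity would make $\nu$ the $\ell_1$ norm, which is not smooth. Hence $c_\nu>0$.

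Put $\tilde w(u):=1-\partial_2\nu(u,1)$. For $u>0$ this equals $1-\partial_2\nu(1,1/u)$, so it is nondecreasing by convexity. Euler's identity gives $w(1)=c_\nu/2$. The function $N(a,b,\epsilon):=\nu(\nu(a,b),\epsilon)$ is a norm. It is continuously differentiable off the origin, because $\partial_1\nu(0,\epsilon)=0$.

(i) The first chain follows from $\max\{a,b\}\le\nu(a,b)\le N\le\nu(a,b)+\epsilon$. The function $\phi_0$ is superadditive and vanishes on the nonnegative half-axes. With $\mu=\min\{a,b\}$ we therefore have $\phi_0(a,b)\ge\phi_0(\mu,\mu)=2\mu-|\mu|\nu(1,1)$. Together with $\phi_0\le\mu$, this gives the second chain.

(ii) The partial derivatives of $N$ lie in $[-1,1]$, and $\partial_bN\le0$ for $b\le0$. The last assertion is Euler's identity for $N$.

(iii) The first bound follows from $0\le N-b\le|a|+\epsilon$. With $r=\nu(a,b)$, the chain rule gives
$$\partial_b\phi_\epsilon=1-\big(1-\tilde w(\epsilon/r)\big)\big(1-\tilde w(|a|/b)\big).$$
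This lies between the maximum and the sum of $\tilde w(\epsilon/r)$ and $\tilde w(|a|/b)$. The upper bound follows from $r\ge b$. The lower bound is immediate if $|a|\ge\sigma/2$. Otherwise $\epsilon=\sigma$ and $r\le\max\{\sigma,2b\}$, so $\epsilon/r\ge\min\{1,\sigma/(2b)\}$.

(iv) Use homogeneity and $\nabla N(0,1,0)=(0,1,0)$. □

For $\rho>0$, let $\kappa(\rho)$ be the unique positive root of
$$\kappa=\rho\,w(1/\kappa),$$
and define
$$R(\rho,\delta):=\kappa(\rho)\Big(\frac1\rho+\delta\Big)+\rho\delta^2. \tag{3.2}$$
Since $w$ is monotone, $\kappa(\rho)$ is nondecreasing, $\kappa(\rho)/\rho$ is nonincreasing, and
$$K>0,\quad K\ge\rho\,w(1/K)\quad\Longrightarrow\quad K\ge\kappa(\rho). \tag{3.3}$$
Also $\kappa(\rho)\ge\kappa(1)=w(1)$ for $\rho\ge1$. Considering $\rho\le1/\delta$ and $\rho\ge1/\delta$ separately, we obtain
$$\inf_{\rho>0}R(\rho,\delta)\ \asymp\ R(1/\delta,\delta)\ \asymp\ \delta\,\kappa(1/\delta),\qquad 0<\delta\le1. \tag{3.4}$$

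For the $\ell_p$ norm, $w(u)\asymp u^p$ on $(0,1]$, so $\kappa(\rho)\asymp\rho^{1/(p+1)}$ for $\rho\ge1$. In general, $\kappa$ is bounded if and only if $w$ vanishes near zero, that is, the unit sphere is flat near the axes.

## 4 Error analysis

### 4.1 A lower bound for all stationary points

Let $\omega$ be uniformly distributed on $[-1,1]$, and consider (1.1) with $n=m=3$ and
$$
\mathcal X=[-1,1]^6,\qquad f(z)=y_1+\tfrac12\|z\|^2,\qquad
F(z,\omega)=\begin{pmatrix}x_1\\ \omega(1-x_2)\\ -\omega(1-x_3)\end{pmatrix}. \tag{4.1}
$$
On $\mathcal F$ we have $f(z)\ge\frac12\|z\|^2$, so $\mathcal S=\{0\}$. If the sample mean is $\xi$, then $\hat f=f$ and $\hat H=F(\cdot,\xi)$.

The first complementarity pair resembles the deterministic examples of slow smoothing cited in Sect. 1, and it makes a small penalty inaccurate. The other two pairs violate the MPEC-LICQ, and they make a large penalty inaccurate.

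**Theorem 4.1** *Let $\nu$ be admissible. For all $\rho,\epsilon>0$ and $\xi\in\Re$, every stationary point $z$ of (3.1) for problem (4.1) satisfies*
$$\|z\|\ \ge\ \min\Big\{\frac12,\ \frac{R(\rho,|\xi|)}{53}\Big\}.$$

*Proof* We may assume $\|z\|\le1/2$, so that $\nabla\theta(z)=0$.

(a) Let $t=\phi_\epsilon(y_1,x_1)$. The equations for $y_1$ and $x_1$ are
$$1+y_1=-2\rho t\,\partial_a\phi_\epsilon(y_1,x_1),\qquad x_1=-2\rho t\,\partial_b\phi_\epsilon(y_1,x_1).$$
By Lemma 3.1(ii), the first gives $-t\ge1/(8\rho)$. The second then gives $x_1\ge\frac14\partial_b\phi_\epsilon(y_1,x_1)$, which forces $x_1>0$. By Lemma 3.1(iii), $\max\{|y_1|,\epsilon\}\ge1/(24\rho)$, and hence
$$x_1\ge\tfrac14\,w\big(1/(48\rho x_1)\big).$$
Applying (3.3) to $K=48\rho x_1$ yields $48x_1\ge\kappa(\rho)/\rho$. This finishes the case $\xi=0$.

(b) Let $\xi\ne0$. For one $i\in\{2,3\}$ we have $\hat H_i(z)=-e$, where $e:=|\xi|(1-x_i)\ge|\xi|/2$. By Lemma 3.1(i), $t':=\phi_\epsilon(-e,y_i)\le-|\xi|/2$. Since $\phi_\epsilon$ is symmetric, the equations for $y_i$ and $x_i$ are
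$$y_i=2\rho|t'|\,\partial_b\phi_\epsilon(-e,y_i),\qquad x_i=2\rho|t'|\,|\xi|\,\partial_a\phi_\epsilon(-e,y_i).$$
Lemma 3.1(ii) gives $x_i\ge\rho\xi^2$ and $y_i>0$. Lemma 3.1(iii) then gives $y_i\ge\rho|\xi|\,w(|\xi|/(4y_i))$. Applying (3.3) to $K=4y_i/|\xi|$ yields $4y_i\ge|\xi|\kappa(\rho)$.

Adding the three estimates, we obtain $R(\rho,|\xi|)\le48x_1+4y_i+x_i\le53\|z\|$. □

*Remark 4.1* The lower level of (4.1) is monotone in $y$. It can be made strongly monotone by adding variables $x'$, imposing $x'=y$, and adding $y-x'$ to $F$. This leaves (3.1) unchanged on $\mathcal X$.

### 4.2 A matching upper bound

We make the following assumptions.

**(A1)** The functions $g,h$ are affine, $\mathcal X$ is bounded, and $\mathcal F\neq\emptyset$.

**(A2)** Either $\bar f$ is quadratic, not necessarily convex, or it is twice continuously differentiable and has quadratic growth. The latter means that for each $z^*\in\mathcal S$ there is $c_0>0$ with $\bar f(z)\ge\bar f(z^*)+c_0\|z-z^*\|^2$ for all $z\in\mathcal F$ near $z^*$.

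The sampling error is
$$\delta:=\max_{z\in\mathcal X}\big(\|\nabla\hat f(z)-\nabla\bar f(z)\|+\|\hat H(z)-H(z)\|+\|\nabla\hat H-\nabla H\|\big). \tag{4.2}$$
Problem (4.1) satisfies both assumptions, with $\delta\asymp|\xi|$.

**Theorem 4.2** *Let $\nu$ be admissible, let (A1) and (A2) hold, and let $\lambda>0$. There are constants $C,r_0>0$, depending only on the problem, $\nu$ and $\lambda$, with the following property. If $\rho\ge1$ and $0<\epsilon\le\lambda/\rho$, then*
$$\operatorname{dist}(z,\mathcal S)\le C\,R(\rho,\delta)$$
*for every global minimizer $z$ of (3.1), and for every stationary point $z$ with $\operatorname{dist}(z,\mathcal S)\le r_0$.*

*Proof* Suppose not. Then there are data $(\hat f_j,\hat H_j,\rho_j,\epsilon_j)$ and points $z_j$ with
$$\operatorname{dist}(z_j,\mathcal S)/R(\rho_j,\delta_j)\to\infty, \tag{4.3}$$
where the $z_j$ are either global minimizers or stationary points approaching $\mathcal S$. We omit the index $j$ from the data and write $R=R(\rho,\delta)$, $\kappa=\kappa(\rho)$ and $s=1/\rho+\delta$.

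Since $\mathcal X$ is bounded, $R\to0$. Since $\kappa\ge w(1)$, we have
$$\epsilon=O(s),\qquad \kappa s\le R,\qquad s=O(R),\qquad \rho s^2=O(R). \tag{4.4}$$
In particular, $\rho\to\infty$ and $\delta\to0$. Put
$$t_i:=\phi_\epsilon\big(G_i(z_j),\hat H_i(z_j)\big),\qquad \tau:=\max_i|\min\{G_i(z_j),H_i(z_j)\}|.$$
Lemma 3.1(i) gives
$$c_\nu\tau-O(s)\le\max_i|t_i|\le4\tau+O(s). \tag{4.5}$$

If $z_j$ is a global minimizer, comparison with any $z^\circ\in\mathcal S$ gives
$$\bar f(z_j)+\rho\sum_it_i^2\le\bar f(z^\circ)+O(\delta)+O(\rho s^2).$$
By (4.4) and (4.5), all accumulation points are then feasible and optimal. Thus in both cases we may assume that $z_j$ is stationary and $z_j\to z^*\in\mathcal S$. Consequently $\tau\to0$.

Below, $c$ ranges over the $2m$ affine functions $G_i,H_i$, and $\hat c$ denotes the corresponding function $G_i$ or $\hat H_i$. We always have $c(z_j)\ge-\tau$.

(a) *We show that $\tau=O(s)$.* Otherwise $\tau/s\to\infty$ along a subsequence. We may assume that each ratio $c(z_j)/\tau$ is either bounded or tends to $+\infty$. Let $J_0$ be the set of functions with bounded ratio. It contains at least one member of each pair, and its members vanish at $z^*$.

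By Hoffman's bound there is $\bar z_j\in\mathcal X$ with $c(\bar z_j)=0$ for all $c\in J_0$ and with $u_j:=z_j-\bar z_j=O(\tau)$. Hence
$$\nabla\hat c^{\,T}u_j=\hat c(z_j)+o(\tau)\quad(c\in J_0),\qquad \nabla\hat c^{\,T}u_j=O(\tau)\quad(c\notin J_0).$$
It follows that the derivative of $\phi_\epsilon(G_i,\hat H_i)$ at $z_j$ along $u_j$ equals $t_i+o(\tau)$. This is Lemma 3.1(ii) if both members of the pair lie in $J_0$, and Lemma 3.1(iv) if only one does. Stationarity and (4.5) now give, for large $j$,
$$0\ge\nabla\theta(z_j)^Tu_j=O(\tau)+2\rho\Big(\sum_it_i^2+o(\tau^2)\Big)\ge O(\tau)+c_\nu^2\rho\tau^2 .$$
Thus $\tau=O(1/\rho)$, a contradiction. By (4.5), we also obtain $t_i=O(s)$.

(b) *We find a polyhedron on which $z_j$ is nearly stationary for $\bar f$.* Pass to a subsequence along which the active set $I$ of $g$ at $z_j$ is constant, and each ratio $c(z_j)/R$ is bounded or tends to $+\infty$. Let $J$ be the set of functions with bounded ratio. By (a), it contains a member of each pair. Therefore
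$$P:=\{z\in\mathcal X:\ g_l(z)=0\ (l\in I),\ \ c(z)=0\ (c\in J),\ \ c(z)\ge0\ (c\notin J)\}$$
satisfies $z^*\in P\subseteq\mathcal F$. Let $L$ be the common null space of the linear parts of $h$, of $g_l$ for $l\in I$, and of $c\in J$. Let $\Pi$ be the orthogonal projector onto $L$.

Fix a unit vector $v\in L$. Both $v$ and $-v$ are feasible directions of $\mathcal X$ at $z_j$, so $\nabla\theta(z_j)^Tv=0$. The penalty contributes one term to this derivative for each $c$, namely $2\rho t_i$ times a partial derivative of $\phi_\epsilon$ times $\nabla\hat c^{\,T}v$.

If $c\in J$, then $\nabla\hat c^{\,T}v=O(\delta)$, and the term is $O(\rho s\delta)=O(R)$.

If $c\notin J$, then $\hat c(z_j)/R\to\infty$, and the other member $c'$ of the pair satisfies $|c'(z_j)|\le\tau$ for large $j$. Hence $\sigma:=\max\{|\hat c'(z_j)|,\epsilon\}=O(s)$. By (4.4), eventually $\sigma/\hat c(z_j)\le\min\{1,1/\kappa\}$. Lemma 3.1(iii) bounds the partial derivative by $2w(1/\kappa)=2\kappa/\rho$, so the term is $O(\kappa s)=O(R)$.

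We conclude that
$$\|\Pi\nabla\bar f(z_j)\|=O(R),\qquad \Pi\nabla\bar f(z^*)=0. \tag{4.6}$$

(c) *We contradict (4.3).* Suppose first that $\bar f$ is quadratic. Then $Q:=\{z\in P:\Pi\nabla\bar f(z)=0\}$ is a polyhedron containing $z^*$. For $z\in Q$ we have $z-z^*\in L$, and so
$$\bar f(z)-\bar f(z^*)=\tfrac12\big(\nabla\bar f(z)+\nabla\bar f(z^*)\big)^T(z-z^*)=0 .$$
Thus $Q\subseteq\mathcal S$. The point $z_j$ violates the constraints defining $Q$ by $O(R)$, so Hoffman's bound gives $\operatorname{dist}(z_j,\mathcal S)=O(R)$.

Suppose instead that quadratic growth holds. Choose $p_j\in P$ with $\|p_j-z_j\|=O(R)$, and put $v_j:=p_j-z^*\in L$. Since $\nabla\bar f(z^*)^Tv_j=0$, Taylor's formula gives, for large $j$,
$$\nabla\bar f(p_j)^Tv_j=2\big(\bar f(p_j)-\bar f(z^*)\big)+o(\|v_j\|^2)\ge c_0\|v_j\|^2 .$$
By (4.6), the left side is $O(R)\|v_j\|$. Hence $\|z_j-z^*\|=O(R)$. In both cases (4.3) fails. □

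Voronin (2025) also passes to a polyhedral face, in his treatment of linear programs. The additional difficulty here is that the penalty has a nonzero derivative along the face. Step (b) bounds the effect of that derivative by $\kappa s$ plus a sampling term, and Theorem 4.1 shows that this bound is attained.

## 5 Choice of parameters

Let $\delta_k$ be the error (4.2) for $k$ independent samples. We have $\delta_k=O_P(k^{-1/2})$ if, for instance, $f(\cdot,\omega)$ is quadratic and the coefficients of $f$ and $F$ are square integrable.

**Corollary 5.1** *Let $\nu$ be admissible and put $r_k:=k^{-1/2}\kappa(\sqrt k)$.*

*(i) Assume (A1), (A2) and $\delta_k=O_P(k^{-1/2})$. With $\rho_k=\sqrt k$ and $\epsilon_k=1/\rho_k$, global minimizers $z^k$ of (3.1) satisfy $\operatorname{dist}(z^k,\mathcal S)=O_P(r_k)$.*

*(ii) For problem (4.1) and each $\pi<1$, there is $c>0$ such that, for all large $k$, the following event has probability at least $\pi$: for all $\rho,\epsilon>0$, every stationary point of (3.1) has distance at least $c\,r_k$ from $\mathcal S$.*

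*Proof* We have $R(\rho,K\delta)\le K^2R(\rho,\delta)$ for $K\ge1$. Part (i) now follows from Theorem 4.2 and (3.4). For (ii), the central limit theorem gives $c_1\in(0,1]$ such that the sample mean satisfies $|\xi_k|\ge c_1k^{-1/2}$ with probability at least $\pi$ for large $k$. Apply Theorem 4.1 and (3.4). □

Part (ii) covers parameters that depend on the sample or on the true expectations. The resulting rates are as follows.

| Norm $\nu$ | Best worst-case rate |
|---|---|
| Euclidean (Fischer–Burmeister) | $k^{-1/3}$ |
| $\ell_p$, $1<p<\infty$ | $k^{-p/(2p+2)}$ |
| Flat near the axes, such as a square with rounded corners | $k^{-1/2}$ |

The last row shows that the loss is caused by the penalty function, since the same problems can be solved at the full Monte Carlo rate.

For the Fischer–Burmeister function with $\rho_k=k^\alpha$, $0<\alpha<1$, and $\epsilon_k=O(1/\rho_k)$, the same argument gives the exact worst-case exponent
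$$\min\Big\{\frac{2\alpha}3,\ \frac12-\frac\alpha3,\ 1-\alpha\Big\}.$$
Its unique maximum is at $\alpha=1/2$. The schedule $\rho_k=k^{3/4}$ gives $k^{-1/4}$.

Theorems 4.1 and 4.2 are deterministic, so they also apply to quasi-Monte Carlo sampling with the Fischer–Burmeister function. Assume (A1) and (A2), and let $\delta_k=O(\Delta_k)$ with $\Delta_k=(\log k)^d/k$. Then $\epsilon_k=1/\rho_k=\Delta_k$ gives an error $O(\Delta_k^{2/3})$.

The exponent $2/3$ cannot be improved. For any sequence that is uniformly distributed in $[-1,1]$, the identity $k\xi_k-(k-1)\xi_{k-1}=\omega_k$ shows that $|\xi_k|\ge1/(4k)$ infinitely often. On problem (4.1), every choice of parameters and stationary points therefore has $\limsup_k k^{2/3}\|z^k\|>0$.

## 6 Extension to other merit functions

Stationary points of the Fischer–Burmeister merit function solve the underlying complementarity problem when that problem is monotone (Geiger and Kanzow 1996). We show that even a weak form of this property is incompatible with the rate $k^{-1/2}$.

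**Theorem 6.1** *Let $\psi:\Re^2\to\Re$ be continuously differentiable and positively homogeneous of degree two. Suppose that, for every strictly increasing polynomial $q$, each stationary point of $y\mapsto\psi(y,q(y))$ satisfies $0\le y\perp q(y)\ge0$. For problem (4.1), let $z^k$ be stationary for*
$$\min_{z\in\mathcal X}\ f(z)+\rho_k\sum_{i=1}^3\psi\big(y_i,H_{k,i}(z)\big),$$
*where the $\rho_k>0$ may depend on the sample. Then $\sqrt k\,\|z^k\|\to\infty$ in probability.*

*Proof* Almost surely $0\ne\xi_k\to0$. By the central limit theorem, it suffices to prove $\|z^k\|/|\xi_k|\to\infty$ on such a sample path. Suppose that $z^k=O(|\xi_k|)$ along a subsequence. Then $z^k$ is eventually interior to $\mathcal X$.

The equation for $y_1$ is $1+y_1^k=-\rho_k\partial_1\psi(y_1^k,x_1^k)$. Since $\nabla\psi(0)=0$, it forces $\rho_k\to\infty$.

Choose $i\in\{2,3\}$, constant along a further subsequence, with $H_{k,i}(z^k)=-e_k$ and $e_k=|\xi_k|(1-x_i^k)$. The ratios $\zeta_k:=y_i^k/e_k$ are bounded. Since $\nabla\psi$ is positively homogeneous of degree one, the equation for $y_i$ reads
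$$\partial_1\psi(\zeta_k,-1)=-\zeta_k/\rho_k .$$
An accumulation point $\zeta$ of $\{\zeta_k\}$ therefore satisfies $\partial_1\psi(\zeta,-1)=0$.

Take $q(y)=(y-\zeta)^3-1$. Since $q'(\zeta)=0$, the point $\zeta$ is stationary for $\psi(y,q(y))$. But $q(\zeta)=-1<0$, contrary to the hypothesis. □

The cubic in the last step is adapted from the example of Yamashita and Fukushima (1995) for the implicit Lagrangian. The $\ell_p$ rates in Sect. 5 approach $k^{-1/2}$ as $p\to\infty$, so the loss in Theorem 6.1 need not be a fixed power of $k$.

## 7 Limiting behavior of second-order stationary points

In this section $\nu$ is Euclidean, $g$ and $h$ may be nonlinear, and
$$\rho_k\to\infty,\qquad 0<\epsilon_k\le\lambda/\rho_k. \tag{7.1}$$
We now let $\delta_k$ denote the norm of the difference between the coefficients of $H_k$ and $H$. A stationary point of (3.1) satisfies the *weak second-order necessary condition* if the Hessian of the Lagrangian is positive semidefinite on the null space of the active constraint gradients.

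Lin et al. (2008) require (7.1) and $\rho_k\delta_k^2\to0$. Their Theorem 4.3 concerns points that satisfy the second-order condition, have penalized values bounded above, and are asymptotically weakly nondegenerate. For objectives that are Hölder continuous together with their gradients, it asserts that accumulation points satisfying the MPEC-LICQ are almost surely B-stationary. We show that the relevant quantity is instead $\rho_k^2\delta_k^3$.

**Theorem 7.1** *Along a subsequence, let $z^k\to z^*\in\mathcal F$ be asymptotically weakly nondegenerate stationary points of (3.1) that satisfy the weak second-order necessary condition. Assume (7.1) and the MPEC-LICQ at $z^*$. Assume also that $\nabla f_k(z^k)\to\nabla\bar f(z^*)$ and that $\nabla^2f_k(z^k)$ is bounded. If $\rho_k^2\delta_k^3\to0$, then $z^*$ is B-stationary.*

*For independent samples and square integrable coefficients of $F$, the condition $\rho_k^2\delta_k^3\to0$ holds almost surely whenever $\rho_k=o((k/\log\log k)^{3/4})$.*

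*Proof* We adapt the negative curvature argument of Fukushima and Pang (1999). Let $t_i^k$ and $(A_i^k,B_i^k)$ be the value and gradient of $\phi_{\epsilon_k}$ at $(y_i^k,H_{k,i}(z^k))$. Put
$$\eta_i^k:=2\rho_kt_i^k,\qquad n_i^k:=A_i^k\nabla G_i+B_i^k\nabla H_{k,i}.$$
The gradient of the penalty is $\sum_i\eta_i^kn_i^k$.

We may assume $(A_i^k,B_i^k)\to(A_i,B_i)$. The limit is nonnegative and nonzero, because $(1-A_i)^2+(1-B_i)^2\le1$. It equals $(1,0)$ if $H_i(z^*)>0$ and $(0,1)$ if $G_i(z^*)>0$. By the MPEC-LICQ, the limits of the $n_i^k$ and the active gradients of $g,h$ are linearly independent. Hence the KKT multipliers converge, and $\eta_i^k\to\eta_i$.

In the limit, Definition 2.2 holds with $\gamma_i=-\eta_iA_i$ and $\gamma_i'=-\eta_iB_i$, except possibly for the sign condition. It remains to exclude $\eta_i>0$ for a biactive $i$.

Suppose that $\eta_i>0$ for such an $i$. Write $a=y_i^k$, $b=H_{k,i}(z^k)$, $t=t_i^k$, $(A,B)=(A_i^k,B_i^k)$ and $r=(a^2+b^2+\epsilon_k^2)^{1/2}$. Then $t\asymp1/\rho_k$, and Lemma 3.1(i) gives $0<\min\{a,b\}=O(1/\rho_k)$. Since $b=H_i(z^k)+O(\delta_k)$, nondegeneracy yields
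$$r=O(1/\rho_k+\delta_k). \tag{7.2}$$

By the MPEC-LICQ, there are bounded vectors $d^k$ with
$$\big(\nabla G_i^Td^k,\ \nabla H_{k,i}^Td^k\big)=(B,-A)$$
that are orthogonal to the following vectors:

- the gradients at $z^k$ of $h$ and of the components of $g$ active at $z^*$;
- $n_l^k$, for each $l$ that is not biactive;
- $\nabla G_l$ and $\nabla H_{k,l}$, for each biactive $l\ne i$.

In particular, $(n_l^k)^Td^k=0$ for all $l$. The Hessians of $\phi_{\epsilon_k}$ at the pairs that are not biactive are bounded. The quadratic form of the Lagrangian at $d^k$ is therefore
$$O(1)-\frac{\eta_i^k}{r^3}\Big[(aA+bB)^2+\epsilon_k^2(A^2+B^2)\Big].$$
Here $aA+bB=t+\epsilon_k^2/r\ge t$. By (7.2), $r^3/t^2=O(1/\rho_k+\rho_k^2\delta_k^3)\to0$. The form thus tends to $-\infty$, which contradicts the second-order condition.

The last assertion follows from the law of the iterated logarithm. □

To see that the threshold is sharp, take $x=(x_0,x')\in[-2,2]\times[-1,1]^D$ and $y\in[-2,2]$. Let $\omega$ be Gaussian in $\Re^D$ with mean zero and covariance $VI$, $V>0$, and set
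$$f(z)=-x_0+\tfrac12(y-x_0)^2,\qquad F(z,\omega)=x_0+\omega^Tx'. \tag{7.3}$$
Then $H(z)=x_0$. Every point of $\mathcal Z:=\{z\in\mathcal X:x_0=y=0\}$ is feasible and satisfies the MPEC-LICQ. None is B-stationary, because the multiplier of $H$ is $-1$.

**Theorem 7.2** *Let $\rho_k,\epsilon_k$ be deterministic and satisfy (7.1).*

*(i) Suppose $\liminf_k\rho_k(\log\log k/k)^{3/4}>0$, and let $V$ be large enough. Almost surely, for infinitely many $k$, problem (3.1) for (7.3) has a local minimizer $z^k$ such that*
$$\theta(z^k)<0,\qquad G(z^k),H(z^k)>0,\qquad \tfrac13\le \frac{G(z^k)}{H(z^k)}\le\tfrac32 ,$$
*and all accumulation points of these minimizers lie in $\mathcal Z$. For $\rho_k=k^{3/4}$, any $V>0$ will do.*

*(ii) If $\rho_k\ge k^\alpha$ with $\alpha>3/4$, and $D(2\alpha/3-1/2)>1$, then the same holds for all large $k$ and any $V>0$.*

*Proof* Let $\bar\omega$ be the sample mean, and put $\xi:=\|\bar\omega\|_1$ and $\Lambda:=1+\lambda^2$. We omit the index $k$ and first construct the minimizer under the condition
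$$\xi\le1,\qquad \rho^2\xi^3\ge1024\Lambda^2. \tag{7.4}$$
This condition implies $\rho\ge\rho\xi\ge32\Lambda$.

Fix a vertex $x'$ of the cube with $\bar\omega^Tx'=-\xi$. In place of $(x_0,y)$ we use the coordinates $a=y$ and $t=\phi_\epsilon(y,x_0-\xi)$. This is a local diffeomorphism, since $\partial_b\phi_\epsilon>0$. On the rectangle $|a-\xi|\le\xi/2$, $0\le t\le1/\rho$, its inverse is given by
$$x_0=\xi+t+\mu,\qquad \mu:=\frac{t^2+\epsilon^2}{2(a-t)} .$$
On this rectangle $a-t\ge\xi/4$, so (7.4) gives
$$0<\mu\le\frac{2\Lambda}{\rho^2\xi}\le\min\Big\{\frac1{16\rho},\frac{\xi^2}{512}\Big\},\qquad t+\mu\le\frac\xi6 .$$
Moreover,
$$\Theta:=\theta+\xi+\frac1{4\rho}=\rho\Big(t-\frac1{2\rho}\Big)^2-\mu+\frac12(a-\xi-t-\mu)^2 .$$
We compare the center of the rectangle with its boundary:

- At the center, $\Theta\le\frac12\big(9/(16\rho)\big)^2<\rho^{-2}$.
- On the sides $t\in\{0,1/\rho\}$, we have $\Theta\ge3/(16\rho)>\rho^{-2}$.
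- On the sides $|a-\xi|=\xi/2$, we have $\Theta\ge\xi^2/18-\xi^2/512>\rho^{-2}$.

Thus $\Theta$ has an interior minimizer. At this point $t>0$, $\theta<0$, $\xi/2<y<3\xi/2$ and $\xi<x_0\le7\xi/6$.

Near this point the penalty increases with the value of $H_k$, because $t>0$ and $\partial_b\phi_\epsilon>0$. A feasible change of $x'$ cannot decrease $H_k$. The point is therefore a local minimizer in all variables. Since $\xi\to0$ almost surely, all accumulation points of these minimizers lie in $\mathcal Z$.

It remains to verify (7.4). For (i), the law of the iterated logarithm gives $\xi\ge(V\log\log k/k)^{1/2}$ infinitely often, almost surely. This suffices for large $V$, and for every $V$ when $\rho_k=k^{3/4}$. For (ii), the probability that $\rho_k^2\xi^3<1024\Lambda^2$ is $O(k^{-D(2\alpha/3-1/2)})$, and the Borel–Cantelli lemma applies. □

For $\rho_k=k^\alpha$ with $3/4\le\alpha<1$, we have $\rho_k\delta_k^2\to0$ almost surely. Local minimizers satisfy the second-order condition, so Theorem 7.2 contradicts Theorem 4.3 of Lin et al. (2008). Part (ii) does so even if nondegeneracy is required along the whole sequence.

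*Remark 7.1* The failure depends on nondegeneracy being imposed on the true function $H$. If it is imposed on $H_k$ instead, (7.2) becomes $r=O(1/\rho_k)$, and the proof of Theorem 7.1 needs only $\delta_k\to0$.

*Remark 7.2* The first pair of (4.1), taken alone, is a problem that satisfies the MPEC-LICQ. By part (a) of the proof of Theorem 4.1, its error is at least of order $\rho_k^{-2/3}$. An error $O(k^{-1/2})$ thus requires $\rho_k\ge ck^{3/4}$ for some $c>0$ and all large $k$, and then Theorem 7.2 applies. Hence, even under the MPEC-LICQ, no deterministic schedule satisfying (7.1) guarantees both the Monte Carlo rate and the B-stationarity conclusion of Theorem 7.1.

## 8 Conclusion

Under (A1) and (A2), formula (3.2) gives the exact worst-case error of the sampling and penalty method for every admissible norm. For the Fischer–Burmeister function, the best worst-case Monte Carlo rate is $k^{-1/3}$, attained with $\rho_k=\sqrt k$. For square integrable data, that schedule also lies below the threshold $(k/\log\log k)^{3/4}$ at which the B-stationarity guarantee fails. A smooth merit function that is homogeneous of degree two can reach $k^{-1/2}$ only if it has spurious stationary points on some monotone problem. The upper bound relies on affine constraints, and we do not claim it for nonlinear $g$ and $h$.
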